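\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title{Compounding $n$ elementary stopping problems:\\ a sharp $n\log n$ bound on the number of thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson solved six elementary perpetual stopping problems for a one-dimensional It\^o diffusion with state-dependent discounting. They are distinguished by the sign of the measure $\Lo g$ obtained by applying the discounted generator to the payoff. We determine how many explicit pieces have to be pasted together when $n$ decisions of this kind are taken in a prescribed order. Suppose that, for every sum $g$ of consecutive stage payoffs, $\Lo g$ is piecewise strictly signed and changes sign at most twice. Then the value function has $O(n\log n)$ pieces. For every diffusion in Johnson's class we construct payoffs, with all such sums elementary, for which this order is attained. For a Brownian motion with a constant discount rate, these payoffs are polynomials of degree at most two. If only one change of sign is allowed, there are at most $2n+1$ pieces.
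\\\\
{\em Keywords\/}: Optimal stopping, Sequential investment, Free boundaries, Davenport--Schinzel sequences
\\\\
{\em Mathematics Subject Classifications\/}: 60G40, (93E20, 91G50, 52C45)
\end{abstract}

\section{Introduction}

Many investments are made in stages. A site is bought, a plant is built, the plant is extended and eventually it is sold. The order of the stages is fixed, but their timing is left to the investor, who may carry out several at the same moment.

To model this, let the state of the economy solve
\begin{equation}\label{SDE}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\I=\,]\alpha,\beta[,
\end{equation}
and let $\Lambda_t=\int_0^t r(X_u)\,du$. A single decision with payoff $g$ is worth
\[
Sg(x)=\sup_\tau\mathbb{E}_x\big[e^{-\Lambda_\tau}g(X_\tau)\mathbf 1_{\{\tau<\infty\}}\big].
\]
If $g_k$ is the payoff of the next stage when $k$ stages remain, the compound problem is
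\begin{equation}\label{rec}
v_0=0,\qquad v_k=S(g_k+v_{k-1}),\quad k=1,\dots,n.
\end{equation}
Its solution tells the investor how many stages to carry out at once in each state $x$. We call a place where this number changes a \emph{threshold}, and write $N$ for the number of thresholds. Between two successive thresholds, $v_n$ is given by a single explicit formula. Thus $N$ measures the length of an explicit solution.

One approach to a single decision uses variational inequalities for differences of convex functions, as developed by Johnson and Zervos~\cite{JZ1,JZ2} and Lamberton and Zervos~\cite{LZ}. On this basis Johnson~\cite{J} solves six elementary problems. Read from left to right, the signs of $\Lo g$ in his Cases I--VI are
\begin{equation}\label{six}
(+),\quad(-),\quad(+,-),\quad(-,+),\quad(+,-,+),\quad(-,+,-),
\end{equation}
where we take the middle interval of Case VI to be positive throughout. The last four cases correspond to calls, puts, butterflies and straddles. Johnson proposes to treat harder problems by pasting these cases together, and he names compound payoffs as the main reason for working in this generality. This raises the question of how much pasting is needed when the ingredients of a compound problem are themselves elementary.

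A second approach describes $Sg$ through excessive functions, either as a concave majorant (Dayanik and Karatzas~\cite{DK}, Dayanik~\cite{D}) or as a potential. Crocce and Mordecki~\cite[Theorem 2.1]{CM} use potentials to show, for sufficiently regular payoffs, that the continuation region has no more components than the set $\{\Lo g>0\}$. This is the closest earlier counting result that we know. It does not settle the question for (\ref{rec}), because $\Lo(g_k+v_{k-1})$ can jump across zero at the free boundaries of the remaining stages.

Work on several decisions includes the sequential investment model of Dixit and Pindyck~\cite[Chapter 10]{DP} and the multiple stopping theory of Carmona and Dayanik~\cite{CD}. More recently, Ano~\cite{A} obtains one boundary per right by imposing a single-crossing condition at each level, and Suzuki~\cite{Su} computes piecewise solutions with simultaneous switches under a structural assumption on the switching regions. We are not aware of an earlier superlinear lower bound, or nearly linear upper bound, for $N$.

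The contribution of this paper is to find the worst-case order of $N$. Since the investor can collect any sum $g_{i+1}+\dots+g_j$ in one move, we ask each such sum to have one of the patterns (\ref{six}), with strict signs. For every diffusion and discount rate in the class of~\cite{J}, the largest possible $N$ then lies between
\[
\tfrac14\,n\log_2n-O(n)\qquad\text{and}\qquad 10\,n\log_2n+O(n).
\]
Hence no method can solve all of these problems with a number of pieces proportional to the number of stages, while a logarithmic overhead always suffices. The logarithm is due to Cases V and VI: if only the first four patterns occur, then $N\le2n$. We also show that, under (\ref{six}), the first decision has at most $2n$ continuation intervals, and that this number is attained.

Section~\ref{form} states the assumptions, and Section~\ref{cons} derives from them two rules that the optimal decision obeys. Section~\ref{upper} turns these rules into upper bounds. Section~\ref{ex} constructs the matching examples, using a family of parabolas that is found in the Appendix.

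\section{The compound problem and its technical setting}\label{form}

Our first assumption collects Assumptions 2.1--2.3 of~\cite{J}.

\begin{assm}\label{A1}
The functions $b,\sigma,r$ are Borel measurable, $\sigma^2$ is strictly positive and locally bounded, $r\ge r_0$ for a constant $r_0>0$, and $(1+|b|+r)/\sigma^2$ is locally integrable on $\I$. The weak solution of (\ref{SDE}) does not leave $\I$.
\end{assm}

For a difference of two convex functions $F$, define the measure
\[
\Lo F(dx)=\tfrac12\sigma^2(x)F''(dx)+b(x)F'_-(x)\,dx-r(x)F(x)\,dx .
\]
The equation $\Lo F=0$ has positive solutions $\phi,\psi$, with absolutely continuous derivatives, such that $\phi'<0<\psi'$ and $\phi(\alpha+)=\psi(\beta-)=\infty$; see~\cite[Section 2]{J}. Thus $y(x)=\psi(x)/\phi(x)$ increases from $0$ to $\infty$. As in~\cite{DK,D}, we define $\widehat F$ on $]0,\infty[$ by $\widehat F(y(x))=F(x)/\phi(x)$. With $\mathcal W=\phi\psi'-\phi'\psi$, differentiation gives
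\begin{equation}\label{hat}
\widehat F'_+(y(x_2))-\widehat F'_-(y(x_1))=\int_{[x_1,x_2]}\frac{2\phi}{\sigma^2\mathcal W}\,d\Lo F,\qquad x_1\le x_2 .
\end{equation}
In particular, $\Lo F\ge0$ on an open interval exactly when $\widehat F$ is convex on its image.

Let $\Gc$ be the linear space of differences of convex functions $g$ such that
\[
\lim_{x\downarrow\alpha}g(x)/\phi(x)=\lim_{x\uparrow\beta}g(x)/\psi(x)=0 .
\]
The one result on optimal stopping that we need is the formula
\begin{equation}\label{inf}
Sg(x)=\inf\{A\phi(x)+B\psi(x)\mid A,B\ge0,\ A\phi+B\psi\ge g\text{ on }\I\},\qquad g\in\Gc .
\end{equation}
It is proved in~\cite[Theorem 13(III) and (11)]{LZ} for non-negative payoffs, and it extends to $\Gc$ because $Sg=Sg^+$. It says that $\widehat{Sg}$ is the least non-negative concave majorant of $\widehat g$. Consequently $Sg\in\Gc$,
\begin{equation}\label{VI}
Sg\ge g,\qquad \Lo Sg\le0,\qquad \Lo Sg=0\ \text{ on }\{Sg>g\},
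\end{equation}
and
\begin{equation}\label{harnack}
Sg(x)\ge\min\left\{\frac{\phi(x)}{\phi(z)},\frac{\psi(x)}{\psi(z)}\right\}Sg(z),\qquad x,z\in\I .
\end{equation}

Given $g_1,\dots,g_n\in\Gc$, we take (\ref{rec}) as the definition of the compound problem. The continuation regions are $\Cr_k=\{v_k>g_k+v_{k-1}\}$, and we put $\Cr_0=\I$.

For a function $F$ with finitely many values on an interval $K$, let $\ch(F,K)$ be the supremum of the numbers $p$ for which there are $x_0<\dots<x_p$ in $K$ with $F(x_{l-1})\ne F(x_l)$ for all $l$. If it is finite, then $F$ has $\ch(F,K)+1$ maximal intervals of constancy in $K$, some of which may be single points. We write $\ch(F)=\ch(F,\I)$.

\begin{defn}
The number of stages left after the optimal initial move is
\[
J(x)=\max\{k\in\{0,\dots,n\}\mid x\in\Cr_k\}.
\]
The \emph{number of thresholds} is $N=\ch(J)$. The \emph{pieces} of $v_n$ are the maximal intervals on which $J$ is constant.
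\end{defn}

On a piece where $J=i$ we have, by (\ref{VI}),
\begin{equation}\label{piece}
v_n=g_n+\dots+g_{i+1}+A\phi+B\psi
\end{equation}
for some constants $A$ and $B$.

It remains to say how signs are counted. We allow atoms, since they arise from kinks in the payoffs. A measure $\mu$ is \emph{piecewise strictly signed} if finitely many points divide $\I$ into open intervals, on each of which $\mu$ or $-\mu$ is a positive measure with full support. We then let $\sgn\mu(x)$ be the sign of $\mu(\{x\})$ if this is not zero, and otherwise the sign of $\mu$ immediately to the right of $x$. Put $G_0=0$ and $G_k=g_1+\dots+g_k$.

\begin{assm}\label{A2}
The payoffs $g_1,\dots,g_n$ belong to $\Gc$. There is an integer $s\ge1$ such that, for all $0\le i<j\le n$, the measure $\Lo(G_j-G_i)$ is piecewise strictly signed and $\ch(\sgn\Lo(G_j-G_i))\le s$. We then say that the problem has \emph{order} $s$.
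\end{assm}

Order one allows the first four patterns in (\ref{six}), and order two allows all six. For a Brownian motion with constant $r$, polynomials of degree at most $s$ give a problem of order $s$, provided that $G_0,\dots,G_n$ are distinct.

\begin{rem}
A condition on the individual payoffs alone would give no bound. Let $g$ be any payoff admitted by~\cite[Assumption 2.4]{J}. Let $g_1$ be the potential, in the sense of~\cite{JZ1}, of $|\Lo g|+\nu$, where $\nu$ is a positive $(\phi,\psi)$-integrable measure with full support, and let $g_2=g-g_1$. Then $g_1$ belongs to Case II and $g_2$ to Case I, while $v_1=g_1$ and $v_2=Sg$.
\end{rem}

\section{Consequences of the formulation}\label{cons}

Assumptions \ref{A1} and \ref{A2} are in force in this section and the next. Set $w_k=v_k-G_k\in\Gc$. Then
\begin{equation}\label{w}
0=w_0\le w_1\le\dots\le w_n,\qquad \Cr_k=\{w_k>w_{k-1}\},\qquad \{J>i\}=\{w_n>w_i\}.
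\end{equation}
We begin with the usual maximum principle.

\begin{lem}\label{max}
Let $u$ be a difference of convex functions and $K\subseteq\I$ an open interval, with $\Lo u\ge0$ on $K\cap\{u>0\}$. Suppose that $u\le0$ at the endpoints of $K$ that lie in $\I$, that $u^+/\phi\to0$ at $\alpha$ if $\alpha$ is an endpoint, and that $u^+/\psi\to0$ at $\beta$ if $\beta$ is an endpoint. Then $u\le0$ on $K$.
\end{lem}

\begin{proof}
Otherwise, let $]y_1,y_2[$ be the image under $y$ of a component of $K\cap\{u>0\}$. There $\widehat u$ is positive and convex, and $\widehat u(y_1+)=0$. So $\widehat u(y)/(y-y_1)$ is positive and non-decreasing. However, it tends to zero as $y\uparrow y_2$, whether or not $y_2$ is finite.
\end{proof}

The next lemma extends this to a run of stages. Its differential inequality involves only the data, and none of the intermediate free boundaries.

\begin{lem}\label{comp}
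Let $0\le i\le j\le n$, let $K\subseteq\I$ be an open interval, and let $\chi\ge0$ be a difference of convex functions such that
\[
\Lo\chi+\Lo(G_k-G_i)\le0\quad\text{on }K,\qquad\text{for all }i<k\le j.
\]
If $w_j-w_i\le\chi$ at the endpoints of $K$ that lie in $\I$, then $w_j-w_i\le\chi$ on $K$.
\end{lem}

\begin{proof}
We show by induction on $k=i,\dots,j$ that $u_k=w_k-w_i-\chi\le0$ on $K$. This is clear for $k=i$. If it holds for $k-1$, then $K\cap\{u_k>0\}\subseteq\Cr_k$. On this set, (\ref{VI}) gives
\[
\Lo u_k=-\Lo v_i-\Lo(G_k-G_i)-\Lo\chi\ge0 .
\]
Since $u_k\le u_j$ and $u_k\le w_k-w_i\in\Gc$, Lemma~\ref{max} applies.
\end{proof}

For distinct $i,j\in\{0,\dots,n\}$, write $j\succ_x i$ if $\sgn\Lo(G_j-G_i)(x)$ is positive. If two of these measures have positive sign at $x$, then so has their sum. Hence $\succ_x$ is a strict total order for each $x$. As $x$ increases, each pair of indices changes order at most $s$ times. Also, if $i\succ_x k$ throughout an open interval, then $\Lo(G_k-G_i)\le0$ there.

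\begin{lem}\label{rules}
\begin{enumerate}[(a)]
\item If $J(x)=i$, then $i\succ_x j$ for every $j>i$.
\item Let $i<j$, and let $K$ be a component of $\{w_j>w_i\}$. Then there are $z\in K$ and $m\in\{i+1,\dots,j\}$ such that $m\succ_z k$ for all $i\le k<m$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $u=w_j-w_i$ and $\mu=\Lo(G_j-G_i)$. Then $u\ge0$ and $u(x)=0$, so $\widehat u'_-\le0\le\widehat u'_+$ at $y(x)$. On the open set $\Cr_i$, which contains $x$, we have $\Lo v_i=0$ and therefore $\Lo u\le-\mu$. By (\ref{hat}),
\[
0\le\Lo u(\{x\})\le-\mu(\{x\}).
\]
Suppose that $\sgn\mu(x)$ is positive. Then both atoms vanish, so $\widehat u'_+(y(x))=0$, and $\widehat u$ is strictly concave immediately to the right of $y(x)$. This contradicts $u\ge0$.

(b) If $i\succ_z k$ for all $z\in K$ and $i<k\le j$, then Lemma~\ref{comp} with $\chi=0$ gives $w_j=w_i$ on $K$, which is false. So there are $z\in K$ and $m\in\{i+1,\dots,j\}$ with $m\succ_z i$. For this $z$ take the least such $m$. Then $m\succ_z i\succ_z k$ whenever $i<k<m$.
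\end{proof}

Rule (a) is one-sided: $J(x)$ outranks every larger index, but it may be outranked by smaller ones. This happens when the investor holds back in order to keep an option alive. Rule (b) limits how often it can happen.

\section{The number of elementary pieces}\label{upper}

Let $\lambda_s(m)$ be the greatest length of a sequence on $m$ symbols with no two adjacent terms equal and no alternating subsequence $i,j,i,j,\dots$ of length $s+2$, where $i\ne j$. These sequences were introduced by Davenport and Schinzel~\cite{DS}. It is classical that $\lambda_2(m)=2m-1$ and that, for fixed $s$, $\lambda_s(m)=o(m\log m)$; see~\cite{SA}, and~\cite{P} for sharp estimates. Concatenation shows that $\lambda_s(m)+\lambda_s(m')\le\lambda_s(m+m')$.

\begin{thrm}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $h=\lceil\log_2(n+1)\rceil$.
\begin{enumerate}[\bf I.]
\item For $k=1,\dots,n$, the region $\Cr_k$ has at most $sk$ components.
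\item If $s=1$, then $N\le2n$.
\item If $s=2$, then $N\le n+(10n+2)h$.
\item For every $s$, we have $N\le13\,s\,h^2\lambda_s(n+1)$.
\end{enumerate}
\end{thrm}

We prepare for the proof with two lemmas. The first limits the number of different values that $J$ takes on the intervals of a partition. It uses a dyadic decomposition of the indices, a standard device in computational geometry. Write $\lambda=\lambda_s(n+1)$.

\begin{lem}\label{count}
For every finite partition $\Pi$ of $\I$ into non-empty intervals,
\[
\sum_{K\in\Pi}\big(|J(K)|-1\big)\le h\big(|\Pi|+2\lambda-2\big).
\]
\end{lem}

\begin{proof}
For a set $Q$ of consecutive indices, let $T_Q(x)$ be the greatest element of $Q$ in the order $\succ_x$. We first claim that
\begin{equation}\label{leader}
\parbox{0.8\textwidth}{if $J(x)\in Q$, and $T_Q$ is constant on the component of $\{J\ge\min Q\}$ that contains $x$, then $J(x)=T_Q(x)$.}
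\end{equation}
Put $j=J(x)$ and $i=T_Q(x)$. Lemma~\ref{rules}(a) gives $i\le j$. If $i<j$, then $x$ lies in a component of $\{w_j>w_i\}$, and by (\ref{w}) this component is contained in $\{J\ge\min Q\}$. By Lemma~\ref{rules}(b) it contains a point where $T_Q\ne i$. This proves (\ref{leader}).

Split $\{0,\dots,n\}$ into two consecutive halves whose sizes differ by at most one, and repeat until only singletons remain. Let $\mathcal Q$ be the family of sets that are split. It consists of $h$ generations, and the sets in each generation are disjoint. The successive values of $T_Q$ contain no alternation of length $s+2$, so $\ch(T_Q)\le\lambda_s(|Q|)-1$. Hence
\begin{equation}\label{total}
\sum_{Q\in\mathcal Q}\ch(T_Q)\le h(\lambda-1).
\end{equation}

Call a pair $(K,Q)\in\Pi\times\mathcal Q$ \emph{branching} if both halves of $Q$ meet $J(K)$. A binary tree with $L$ leaves has $L-1$ nodes with two children, so each $K$ belongs to exactly $|J(K)|-1$ branching pairs. At most $h|\Pi|$ pairs satisfy $\min J(K)\in Q$. All other branching pairs satisfy $\min J(K)<\min Q$.

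Fix $Q$, and let $K_1,\dots,K_p$ be the intervals, from left to right, that form a pair of this second kind with $Q$. Choose $x_l\in K_l$ with $J(x_l)<\min Q$. Let $K_l^*$ be the union of $K_l$ and the components of $\{J\ge\min Q\}$ that meet it. This is an interval that contains $x_l$ and no other $x_{l'}$. Therefore $K_l^*$ and $K_{l'}^*$ are disjoint when $|l-l'|\ge2$. Since $J$ takes two values from $Q$ on $K_l$, (\ref{leader}) shows that $T_Q$ is not constant on $K_l^*$. Treating odd and even $l$ separately, we obtain $p\le2\ch(T_Q)$. The lemma now follows from (\ref{total}).
\end{proof}

The second lemma limits repetitions. An \emph{excursion} is a pair $x<x'$ such that $J(x)=J(x')$ and $J$ takes a larger value somewhere in $]x,x'[$.

\begin{lem}\label{exc}
If $s=1$, there are no excursions. If $s=2$, there are points $z_1,\dots,z_n\in\I$ such that $]x,x'[$ contains one of them for every excursion $x<x'$.
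\end{lem}

\begin{proof}
For $m\ge1$, let $\ell_m(z)$ be the least $i\in\{0,\dots,m\}$ such that $m\succ_z k$ for all $i\le k<m$. Choose $z_m$ to minimise $\ell_m$ over $\I$.

Let $x<x'$ be an excursion with $J(x)=i$. By (\ref{w}), $]x,x'[$ contains a component of $\{w_n>w_i\}$. Lemma~\ref{rules}(b) provides $z\in\,]x,x'[$ and $m>i$ with $\ell_m(z)\le i$. Together with Lemma~\ref{rules}(a), this shows that the signs of $\Lo(G_m-G_i)$ at $x,z,x'$ are $-,+,-$. That is impossible if $s=1$. If $s=2$, the sign must be negative everywhere outside $]x,x'[$. But $\ell_m(z_m)\le i$, so the sign is positive at $z_m$.
\end{proof}

\noindent\textbf{Proof of Part I.} The payoffs $g_1,\dots,g_k$ form a problem of order $s$, so it is enough to treat $k=n$. We may assume that $\Cr_n\ne\I$. Let $t(x)$ be the largest $i<n$ with $i\succ_x n$, or $-1$ if there is none. This function is determined by $n$ signs, so $\ch(t)\le sn$.

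Let $K$ be a component of $\Cr_n$, and suppose that $t\equiv i$ on its closure in $\I$. It has at least one endpoint $x$ in $\I$. At any such endpoint $J(x)<n$, so Lemma~\ref{rules}(a) gives $0\le J(x)\le i$, and hence $w_n(x)=w_i(x)$. For $z\in K$ we have $i\succ_z n$, and $n\succ_z k$ for $i<k<n$. Lemma~\ref{comp} with $\chi=0$ then gives $w_n=w_i$ on $K$, a contradiction. Thus $t$ changes on the closure of each component. These closures have disjoint interiors, so there are at most $sn$ of them.\hfill$\Box$

\medskip\noindent\textbf{Proof of Part II.} Any alternation $i,j,i,j$ in the values of $J$ contains an excursion, whichever of $i$ and $j$ is smaller. Since $\lambda_2(m)=2m-1$, an interval $K$ that contains no excursion satisfies
\begin{equation}\label{DS2}
\ch(J,K)\le2\big(|J(K)|-1\big).
\end{equation}
When $s=1$, Lemma~\ref{exc} allows us to take $K=\I$.\hfill$\Box$

\medskip\noindent\textbf{Proof of Part III.} Cut $\I$ at the points of Lemma~\ref{exc}, assigning each point to the interval on its right. This gives a partition $\Pi$ into at most $n+1$ intervals, each of which satisfies (\ref{DS2}). By Lemma~\ref{count} with $\lambda=2n+1$,
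\[
N\le|\Pi|-1+2\sum_{K\in\Pi}\big(|J(K)|-1\big)\le n+2h(5n+1).\tag*{$\Box$}
\]

\noindent\textbf{Proof of Part IV.} Each change of a function $T_Q$, $Q\in\mathcal Q$, divides $\I$ into a left and a right interval. List these divisions from left to right, with multiplicity, and cut $\I$ at every $h$-th one. By (\ref{total}) we obtain a partition $\Pi$ with $|\Pi|\le\lambda$, in which $\sum_Q\ch(T_Q,K)\le h$ for every $K\in\Pi$.

Fix $K\in\Pi$ and $i<n$. The set $\{i+1,\dots,n\}$ is a union of at most $h$ sets $Q$ that are singletons or members of $\mathcal Q$. The corresponding functions $T_Q$ take at most $2h$ values on $K$ in total. For $x\in K$, the statement that $i\succ_x j$ for all $j>i$ need only be tested on these values of $j$. Its truth therefore changes at most $2hs$ times, and it holds on at most $hs+1$ maximal subintervals of $K$.

By Lemma~\ref{rules}(a), these subintervals cover $K\cap\{J=i\}$. By Lemma~\ref{rules}(b), the two ends of an excursion from $i$ lie in different subintervals. So, along any increasing sequence of points of $K$, the function $J$ steps up from $i$ at most $hs+1$ times and steps down to $i$ at most $hs+1$ times. Counting each step by its smaller value, we find that
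\[
\ch(J,K)\le4hs\big(|J(K)|-1\big).
\]
Lemma~\ref{count} now gives $N\le\lambda+12sh^2\lambda$.\hfill$\Box$

\section{Examples}\label{ex}

We now show that Parts II and III of Theorem~\ref{main} have the right order, and that Part I is exact for $s=2$. Call a compound problem \emph{elementary} if every sum $g_{i+1}+\dots+g_j$ satisfies Assumption 2.4 of~\cite{J} and belongs to one of the six cases of that paper, including their conditions on the turning points of $g/\phi$ and $g/\psi$.

\begin{thrm}\label{lower}
Fix any $b,\sigma,r$ that satisfy Assumption~\ref{A1}, and any $n\ge2$. There is an elementary problem with $n$ stages of each of the following kinds.
\begin{enumerate}[\bf I.]
\item A problem of order one with $N\ge n$.
\item A problem of order two in which $\Cr_n$ has exactly $2n$ components.
\item A problem of order two with $N\ge\frac14n(\log_2n-5)$.
\end{enumerate}
If $\I=\R$, $b=0$, and $\sigma$ and $r$ are constant, then the payoffs can be taken to be polynomials of degree at most two. In that case the function $v_n$ of Part III fails to be analytic at $\frac14n(\log_2n-5)$ or more points.
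\end{thrm}

We first work with a Brownian motion of small variance, and transfer the result at the end. Let $\I=\R$, $b=0$, $\sigma^2=2\eps^2$ and $r=1$, where $0<\eps<1$. Then
\[
\Lo F=\eps^2F''-F,\qquad \phi(x)=e^{-x/\eps},\qquad\psi(x)=e^{x/\eps}.
\]
Given distinct polynomials $f_0,\dots,f_n$ of degree at most two, define the payoffs $g_k=G_k-G_{k-1}$ by
\begin{equation}\label{G}
G_k=-(f_k-f_0)-\eps^2(f_k-f_0)''.
\end{equation}
Then $\Lo(G_j-G_i)=f_j-f_i$, so the problem has order two, and $f_j(x)>f_i(x)$ implies $j\succ_x i$. One may think of $f_k$ as the running profit earned while $k$ stages remain.

We choose a set $P\subseteq\{1,\dots,n\}$ of \emph{prize} indices, with centres $c_m$, $m\in P$, that are at least $12$ apart, and we put
\[
f_m(x)=M\big(1-(x-c_m)^2\big),\quad m\in P,\qquad\text{where }M=e^{5/\eps}.
\]
The other indices, including $0$, are \emph{ordinary}. Their polynomials are distinct and, like the centres, do not depend on $\eps$. For small $\eps$, all the $f_k$ are then distinct.

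Discounting over a distance $d$ costs a factor $e^{-d/\eps}$. An investor who is near $c_m$ will therefore not go past stage $m$ and lose the prize, while one who is far away will ignore it. The next lemma makes this precise.

\begin{lem}\label{prize}
Fix $x\in\R$. The following statements hold for all sufficiently small $\eps$.
\begin{enumerate}[(a)]
\item Suppose that $1<|x-c_m|<5$ for some $m\in P$, and that $j$ is the unique maximiser of $f_k(x)$ among the ordinary $k>m$. Then $J=j$ in a neighbourhood of $x$.
\item Suppose that $|x-c_m|>6$ for all $m\in P$, and that $j$ is the unique maximiser of $f_k(x)$ among all ordinary $k$. Then $J=j$ in a neighbourhood of $x$.
\item $J(c_m)\le m$ for every $m\in P$.
\end{enumerate}
\end{lem}

\begin{proof}
We write $C$ for constants that do not depend on $\eps$, and we start with two estimates. Let $i$ be ordinary, let $k\ge i$, and set $H=\max_{i\le l\le k}f_l-f_i$. The function
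\[
\chi(z)=\frac1{2\eps}\int_\R e^{-|z-\zeta|/\eps}H(\zeta)\,d\zeta
\]
is non-negative and $C^2$, and $\Lo\chi=-H$. Lemma~\ref{comp} with $K=\R$ gives $w_k-w_i\le\chi$. A prize polynomial is at most $M$, and it is positive only within distance one of its centre. Hence
\begin{equation}\label{est}
w_k(z)-w_i(z)\le C(1+z^2)+Me^{-(d-1)^+/\eps},
\end{equation}
where $d\in[0,\infty]$ is the distance from $z$ to $\{c_l\mid l\in P,\ i<l\le k\}$. The last term is at most one if $d\ge6$.

The second estimate is a form of the non-degeneracy argument for obstacle problems; compare~\cite{C}. For any index $j$ and point $x'$, suppose that
\begin{equation}\label{bar}
\begin{gathered}
f_j\ge f_k+\eta\ \text{ on }[x'-\delta,x'+\delta]\ \text{ for all }k>j,\\
(w_n-w_j)(x'\pm\delta)\le\eta\big(\cosh(\delta/\eps)-1\big),
\end{gathered}
\end{equation}
where $\eta,\delta>0$. The function $\chi(z)=\eta(\cosh((z-x')/\eps)-1)$ has $\Lo\chi=\eta$. So Lemma~\ref{comp} gives $w_n(x')=w_j(x')$, that is, $J(x')\le j$.

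To prove (c), take $j=m$, $x'=c_m$, $\delta=\frac12$ and $\eta=M/2$. On the relevant interval we have $f_m\ge3M/4$ and $f_k\le C$ for $k\ne m$. Also $w_n-w_m\le w_n-w_0\le C+M$ there, by (\ref{est}). So (\ref{bar}) holds for small $\eps$.

For (a) and (b), choose $\delta,\eta>0$, independently of $\eps$, such that on $U=[x-2\delta,x+2\delta]$ the assumed inequalities for the distances persist and $f_j$ exceeds its ordinary competitors by at least $\eta$. Every prize polynomial tends to $-\infty$ uniformly on $U$ as $\eps\downarrow0$. Every centre, other than $c_m$ in (a), is at distance more than $6$ from $U$. By (\ref{est}), $w_n-w_j\le C$ on $U$. Hence, for small $\eps$, (\ref{bar}) holds and $J(x')\le j$ whenever $|x'-x|\le\delta$.

Suppose that $J(x')=i<j$ at such a point. Lemma~\ref{rules}(a) gives $f_i(x')\ge f_j(x')$, so $i$ is ordinary when $\eps$ is small. In (b) this is a contradiction. In (a) it forces $i<m$, and then (\ref{est}) gives
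\begin{equation}\label{small}
w_j(x')=w_{m-1}(x')=w_{m-1}(x')-w_0(x')\le C .
\end{equation}
On the other hand, $w_m\ge0$, and $\Lo w_m\le f_0-f_m\le-M/2$ on $]c_m-\frac12,c_m+\frac12[$ for small $\eps$. Applying Lemma~\ref{max} on this interval to
\[
u(z)=\frac M2\left(1-\frac{\cosh((z-c_m)/\eps)}{\cosh(1/(2\eps))}\right)-w_m(z),
\]
we get $w_j(c_m)\ge w_m(c_m)\ge M/3$ for small $\eps$. Since $j$ is ordinary, $G_j$ is bounded on compact sets uniformly in $\eps$. Thus $v_j(c_m)\ge M/4$, and (\ref{harnack}) yields
\[
w_j(x')\ge\tfrac14e^{(5-|x'-c_m|)/\eps}-C .
\]
The right-hand side tends to infinity uniformly on $U$, which contradicts (\ref{small}).
\end{proof}

In each of the following constructions we use Lemma~\ref{prize} at finitely many points, so one value of $\eps$ serves for all of them.

\medskip\noindent\textbf{The example for Part I.} Take $P=\emptyset$ and $f_k(x)=2kx-k^2$. The problem has order one. Since $f_k(x)=x^2-(x-k)^2$, Lemma~\ref{prize}(b) gives $J(k)=k$ for $k=0,\dots,n$.

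\medskip\noindent\textbf{The example for Part II.} Take $P=\{1,\dots,n-1\}$, $c_m=14m$, $f_0=0$ and $f_n(x)=x(x-14n)$. By Lemma~\ref{prize}, $J=n$ at the $2n$ points
\[
-1,\qquad 14m\pm3\quad(m\in P),\qquad 14n+1,
\]
while $J<n$ at the points $7,14,21,\dots,14n-7$ that separate them. So $\Cr_n=\{J=n\}$ has at least $2n$ components, and by Theorem~\ref{main} it has exactly that many.

\medskip\noindent\textbf{The example for Part III.} Let $q=\lfloor n/2\rfloor+1$, and take the parabolas $p_u$ and points $e_u$ of Lemma~\ref{cube} in the Appendix. The even indices are ordinary, with $f_{2u}=p_u$. The odd indices are prizes, with $c_{2u+1}=e_u$.

Suppose that $u<u'<q$ differ in exactly one binary digit. By Lemmas \ref{cube} and \ref{prize}(a), $J=2u'$ on some open subinterval of $K_u=\,]e_u+1,e_u+5[$. The $q$ intervals $K_u$ are disjoint. So if $E$ is the number of such pairs $(u,u')$, then $N\ge E-q$.

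Now $E$ is the total number of ones in the binary expansions of $0,\dots,q-1$. At least $(q-2^l)/2$ of these numbers have a one in position $l$. Summing over $0\le l<\lceil\log_2q\rceil$ gives $E\ge\frac12q\log_2q-q$. For $n\ge32$ we conclude that
\[
N\ge E-q\ge\tfrac12q(\log_2q-4)\ge\tfrac14n(\log_2n-5),
\]
and for smaller $n$ the required bound is negative.

Finally, (\ref{piece}) shows that $\Lo v_n=f_n-f_i$ on an open interval where $J=i$. These polynomials are distinct. So $v_n$ fails to be analytic somewhere between any two open intervals on which $J$ takes different constant values, and there are at least $E-q$ such points.

\medskip\noindent\textbf{Proof of Theorem~\ref{lower}.} We first check that the three examples are elementary. Let $g=G_j-G_i$ with $i<j$. In the first example, and whenever $i$ and $j$ are both prizes, $g$ is affine and not constant. It then belongs to Case III or Case IV, according as it increases or decreases.

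In the remaining situations, (\ref{G}) shows that $g$ or $g/M$ converges, as $\eps\downarrow0$, to a quadratic with two distinct real roots. For small $\eps$, therefore,
\[
g(x)=a\big((x-x_0)^2-\varrho^2\big),\qquad a\ne0,\quad\varrho>0 .
\]
Put $R=\sqrt{\varrho^2+\eps^2}$. The zeros of $\Lo g$ are $x_0\pm\sqrt{R^2+\eps^2}$. If $a<0$, then $g/\psi$ and $g/\phi$ have global maxima at $x_0-(R-\eps)$ and $x_0+(R-\eps)$ respectively. These points lie between the zeros, and we have Case V. If $a>0$, then $g/\phi$ and $g/\psi$ have stationary points at $x_0-(R+\eps)$ and $x_0+(R+\eps)$ respectively. These lie outside the zeros, while $g/\psi\to\infty$ at $-\infty$ and $g/\phi\to\infty$ at $+\infty$, so we have Case VI. Polynomials satisfy the integrability and limit conditions of~\cite[Assumption 2.4]{J}, because $\phi$ and $\psi$ are exponentials.

Now let $\phi$ and $\psi$ belong to arbitrary data satisfying Assumption~\ref{A1}. With $\eps$ fixed as above, replace each polynomial $g_k$ by
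\[
g_k^*(x)=\sqrt{\phi(x)\psi(x)}\;g_k(\xi(x)),\qquad \xi(x)=\frac\eps2\log\frac{\psi(x)}{\phi(x)} .
\]
The map $\xi$ is an increasing bijection from $\I$ to $\R$, and $g_k^*$ has a locally absolutely continuous derivative. The transform of $g_k^*$ in the new model equals the transform $\widehat g_k$ in the Brownian model. By (\ref{inf}) and induction, the value functions also have the same transforms, so the new decision function is $J\circ\xi$.

By (\ref{hat}), the sign pattern of $\Lo g$ and its $(\phi,\psi)$-integrability depend only on $\widehat g$. So do the limits and turning points of $g/\phi=\widehat g(y)$ and $g/\psi=\widehat g(y)/y$. The new problems are therefore elementary and have the same orders. For a driftless Brownian motion with constant $r$, the product $\phi\psi$ is constant and $\xi$ is affine, which gives the last assertions of the theorem.\hfill$\Box$

\begin{rem}
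The logarithm is created by the option to wait. If the investor had to choose once and for all at time zero, the value would be $\max_i(G_n-G_i)$. For quadratic payoffs this is an envelope of $n+1$ parabolas, and it has at most $2n$ breakpoints.
\end{rem}

\begin{rem}
We have not determined the best constant in front of $n\log_2n$. For fixed $s\ge3$, our results leave the worst case between $\Omega(n\log n)$ and $O(\lambda_s(n)\log^2n)$. The coefficients in the third example span many orders of magnitude, and we make no claim about typical data or about approximately optimal rules.
\end{rem}

\appendix
\section{Finding the parabolas used in Section~\ref{ex}}

We need parabolas $p_0,\dots,p_{q-1}$ for which each envelope $\max_{u'>u}p_{u'}$ has many pieces in a short interval of its own. We index these pieces by the edges of a hypercube. The use of a hypercube to produce $q\log q$ coincidences among $q$ objects is familiar from problems on repeated distances; see~\cite{BMP}.

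\begin{lem}\label{cube}
For every $q\ge2$ there are quadratics $p_0,\dots,p_{q-1}$, and points $e_0,\dots,e_{q-1}$ that are at least $12$ apart, with the following properties.
\begin{enumerate}[(a)]
\item If $u\ne u'$, then $p_u-p_{u'}$ has degree two and two distinct real roots.
\item If $u<u'<q$ differ in exactly one binary digit, then there is a point $x\in\,]e_u+1,e_u+5[$ at which $u'$ is the unique maximiser of $p_{u''}(x)$ over $u<u''<q$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $u=\sum_{l\in D(u)}2^l$ and $\gamma_l=2^{4^l}$. For $\theta\ge0$, define
\[
a_u=\prod_{l\in D(u)}\gamma_l,\qquad z_u=\sum_{l\in D(u)}\big(\gamma_l^{-1}+\theta\gamma_l\big),\qquad \pi_u(x)=a_u|x-z_u| .
\]
The numbers $a_u$ are distinct. When $\theta=0$ the points $z_u$ are distinct as well. Indeed, if $l'$ is the lowest digit in which $u$ and $u''$ differ, then
\begin{equation}\label{sep}
|z_{u''}-z_u|\ge\gamma_{l'}^{-1}-\sum_{l>l'}\gamma_l^{-1}\ge\tfrac12\gamma_{l'}^{-1}.
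\end{equation}

Let $u'=u+2^k<q$ with $k\notin D(u)$, and put $x_{u,k}=z_u+2\theta\gamma_k$. We claim that, for small $\theta>0$, $u'$ is the unique minimiser of $\pi_{u''}(x_{u,k})$ over $u<u''<q$.

If $u''$ differs from $u$ in one digit, then $u''=u+2^l$ with $l\notin D(u)$. For small $\theta$,
\[
\frac{\pi_{u''}(x_{u,k})}{a_u}=\gamma_l\big|\gamma_l^{-1}+\theta\gamma_l-2\theta\gamma_k\big|=1+\theta\big((\gamma_l-\gamma_k)^2-\gamma_k^2\big).
\]
This is least exactly when $l=k$, and it is then less than one.

If $u''$ differs from $u$ in two or more digits, let $l$ be the highest and $l'<l$ the lowest of them. Since $u''>u$, we have $l\in D(u'')$. When $\theta=0$, (\ref{sep}) gives
\[
\frac{\pi_{u''}(x_{u,k})}{a_u}\ge\frac{\gamma_l}{\gamma_0\cdots\gamma_{l-1}}\cdot\frac1{2\gamma_{l-1}}=2^{(5\cdot4^{l-1}-2)/3}\ge2 .
\]
By continuity, the ratio exceeds one for small $\theta$. This proves the claim.

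There are finitely many pairs $(u,k)$. We can therefore fix $\theta>0$ such that the claim holds for all of them, the least distance $\Delta$ between two of the points $z_u$ is positive, and $0<x_{u,k}-z_u<\Delta/12$ for every pair. With $\kappa=12/\Delta$, set
\[
p_u(x)=-a_u^2(x-\kappa z_u)^2,\qquad e_u=\kappa z_u-3 .
\]
The points $e_u$ are at least $12$ apart. Since $p_u(\kappa x)=-\kappa^2\pi_u(x)^2$, property (b) holds at $\kappa x_{u,k}\in\,]e_u+3,e_u+4[$. Finally, $p_u-p_{u'}$ has degree two, and it is positive at $\kappa z_u$ and negative at $\kappa z_{u'}$. This gives (a).
\end{proof}

\end{document}
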